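# Distributed $\mathcal H_2$ Optimal Control of Unstable Agents up to a Constant Factor on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the optimal distributed $\mathcal H_2$ cost for identical linear agents on every connected undirected graph. The optimum is taken over all linear time-invariant protocols in which each agent applies its own controller, of any finite order, to its state relative to its neighbors, without exchanging controller states. The agents are assumed to be stabilizable and exponentially unstable, with disturbances acting on every input direction and a cost in standard form. We prove that the optimal cost is within constant factors of a quantity obtained from the graph distance by convex programming. The constants depend only on the agent model and on bounds for the degrees and edge weights. A static protocol attains this order, using one Riccati gain and direction-dependent scalar weights on a spanning tree. For $N$ agents, the optimal cost per agent is of order $N/\log N$ on a path, $\log N$ on a square grid, and $1$ on a cubic grid.

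## 1. Introduction

Optimal synchronization of multi-agent systems is difficult because each agent has access only to relative information about its neighbors. Outside special cases such as quadratic invariance (Rotkowitz and Lall, 2006), such constraints lead to non-convex problems. Much of the literature therefore constructs suboptimal protocols, see e.g. Borrelli and Keviczky (2008). In Jiao et al. (2018), a common static gain is computed from a Riccati inequality involving the extreme nonzero Laplacian eigenvalues, and the resulting $\mathcal H_2$ cost is bounded from above. Dynamic output feedback is treated in Jiao et al. (2020). These results leave open how large the optimal cost is, which feature of the graph determines it, and how much can be gained from non-identical or dynamic controllers.

Related questions have been studied for networks of integrators. In Bamieh et al. (2012), dimension-dependent limitations were found for spatially invariant controllers on lattices, and the authors asked whether spatially varying controllers can have better $\mathcal H_2$ asymptotics. Lin et al. (2012) showed that non-symmetric gains help in one-dimensional formations. Tegling et al. (2019) showed that one local controller state does not help under spatial invariance and relative measurements. In Tegling et al. (2023), fixed gains were shown to destabilize integrator chains of order at least three when the algebraic connectivity tends to zero. For vehicle strings, limitations that allow heterogeneous controllers appear in Middleton and Braslavsky (2010) and Pates et al. (2017). We know of no earlier matching bounds that cover general graphs and heterogeneous controllers of arbitrary order.

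In this paper we obtain such bounds for the agents and the cost of Jiao et al. (2018), on graphs with bounded degrees and with weights bounded above and below. We introduce a graph quantity $\Psi(\mathcal G)$, and for every stabilizable agent model we construct a static protocol with cost at most a constant times $\Psi(\mathcal G)$. We then show that, if the agents are exponentially unstable and every input direction is disturbed, no linear time-invariant protocol based on relative states improves on this by more than a constant factor. The answer is governed by the growth of balls in the graph. For example, the optimal cost per agent stays bounded on cubic grids and binary trees, although their algebraic connectivity tends to zero.

Several ingredients have precedents. The quantity $\Psi$ is built from majorizing measure functionals (Talagrand, 1990), and we use Fernique's convexity argument (see Talagrand, 2021). Our tree adapts the layered aggregation of Guha et al. (2001). Directed spanning trees were used to optimize synchronizability by Nishikawa and Motter (2006). The combination of high-frequency spatial decay with analyticity is in the spirit of Middleton and Braslavsky (2010). Here that decay has to be deduced from the cost itself, since no bound on gains or bandwidths is assumed.

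The paper is organized as follows. Section 2 collects preliminaries and defines $\Psi$. Section 3 states the problem. Section 4 derives estimates for a single agent. Section 5 contains the design, the lower bound and the main result. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm. For a function $p$ on a finite set, $p(\mathcal U)=\sum_{j\in\mathcal U}p_j$. The indicator of a statement is $\mathbf 1[\cdot]$. We denote by $\mathcal R_\sigma$ the proper real rational matrices without poles in $\operatorname{Re}s\ge\sigma$, and by $\|\cdot\|_{\infty,\sigma}$ the supremum norm on that half-plane.

We use three standard facts.

**(F1)** If $X$ is stable and strictly proper, then $\|X(s)\|^2\le\|X\|_2^2/(2\operatorname{Re}s)$ for $\operatorname{Re}s>0$.

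**(F2)** If $X$ is bounded and analytic on a closed vertical strip, then $\log\sup_{\operatorname{Re}s=t}\|X(s)\|$ is convex in $t$. This is the three-lines theorem.

**(F3)** Every proper real rational matrix has a normalized left coprime factorization $(\Theta'')^{-1}\Theta'$ over $\mathcal R_\sigma$ (Zhou et al., 1996). That is, $\Theta=[\Theta'\ \ \Theta'']\in\mathcal R_\sigma$ has a right inverse in $\mathcal R_\sigma$ and has orthonormal rows on $\operatorname{Re}s=\sigma$. Consequently, if $Y$ is rational and $Y\Theta\in\mathcal R_\sigma$, then $Y\in\mathcal R_\sigma$ and $\|Y\|_{\infty,\sigma}=\|Y\Theta\|_{\infty,\sigma}$.

### 2.2 Graph Theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected, simple, undirected graph with $N\ge2$ nodes. Each node has at most $\Delta$ neighbors, where $\Delta\ge2$, and the edge weights $a_{ij}$ lie in an interval $[\underline a,\overline a]\subset(0,\infty)$. We write $j\sim i$ for adjacency. The distance $\operatorname{dist}(i,j)$ counts edges, $\mathcal B(i,r)$ is the closed ball of radius $r$, and $\delta$ is the diameter.

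Let $\kappa$ be the smallest positive integer with $2^\kappa\ge\delta$, so that $2^\kappa\le2\delta$. Split $\{1,\dots,\kappa\}$ into the blocks
$$I_b=\{k:\ 2^b\le k<2^{b+1},\ k\le\kappa\},\qquad b=0,\dots,\lfloor\log_2\kappa\rfloor .$$
With $\mu$ ranging over the probability vectors on $\mathcal V$, define
$$f_b(\mu,i)=\sum_{k\in I_b}\frac{2^k}{\sqrt{\mu(\mathcal B(i,2^k))}},\qquad M_b=\min_\mu\max_{i}f_b(\mu,i),\qquad \Psi(\mathcal G)=\sum_b2^{-b}M_b^2. \tag{1}$$
Each $M_b$ is the value of a convex program in $N$ variables. For every $\mu$, some ball of radius $2$ has mass at most $(\Delta^2+1)/N$. Hence
$$\Psi(\mathcal G)\ge M_0^2\ge 4N/(\Delta^2+1). \tag{2}$$

## 3. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i+Ed_i,\qquad z_i=Cx_i+Du_i,\qquad i\in\mathcal V, \tag{3}$$
with state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$, disturbance $d_i$ and output $z_i$. As in Jiao et al. (2018), we assume throughout that $(A,B)$ is stabilizable and that the cost is in standard form: $D^\top C=0$ and $D^\top D=I_m$.

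We consider all protocols
$$u_i=\sum_{j\sim i}K_{ij}(s)(x_j-x_i), \tag{4}$$
where the $K_{ij}$ are proper real rational matrices. They may be unstable, of any order, and different for every ordered pair $(i,j)$. The protocol of Jiao et al. (2018) is the case $K_{ij}=a_{ij}K$. Protocols that exchange controller states over an additional communication channel are not covered by (4).

We identify each closed-loop signal with its transfer matrix from $d=(d_i)_{i\in\mathcal V}$. Its *density* is the squared Frobenius norm of that matrix at $s=\mathrm i\omega$.

**Definition 1.** The protocol (4) is *admissible* if all differences $x_i-x_j$ and $u_i-u_j$ are stable. A static protocol achieves *state synchronization* if, for $d=0$ and all initial states, $x_i(t)-x_j(t)\to0$ for all $i,j$.

A static protocol that achieves state synchronization is admissible. The cost of Jiao et al. (2018) is
$$J=\sum_{\{i,j\}\in\mathcal E}a_{ij}\|z_i-z_j\|_2^2 .$$
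Let $J^*(\mathcal G)$ be its infimum over all admissible protocols.

From now on, a *constant* depends only on $A,B,C,D,E,\Delta,\underline a,\overline a$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

**Problem 2.** Determine $J^*(\mathcal G)$ up to constant factors, and design a protocol with $J\lesssim J^*(\mathcal G)$.

We will solve this problem under the following assumption, which is needed only for the lower bound.

**Assumption 3.** The matrix $A$ has an eigenvalue $s_0$ with $\sigma_0:=\operatorname{Re}s_0>0$, and $\operatorname{im}B\subseteq\operatorname{im}E$.

The second condition holds for the usual choices $E=B$ and $E=I_n$.

## 4. High-Gain Estimates for Linear Systems

In this section we study one agent that follows another. Let $P>0$ be the stabilizing solution of
$$A^\top P+PA-PBB^\top P+I_n=0. \tag{5}$$
For $g\ge1$, $P$ is a Lyapunov matrix for $A_g=A-gBB^\top P$, so $A_g$ is Hurwitz. Define
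$$H_g=gB^\top P(sI-A_g)^{-1}B,\qquad F_g=B^\top P(sI-A_g)^{-1}E .$$
Then $I-H_g=(I+gB^\top P(sI-A)^{-1}B)^{-1}$. Hence the matrices $H_g$ commute with each other, and
$$F_g=(I-H_g)B^\top P(sI-A)^{-1}E. \tag{6}$$

**Lemma 4.** There are constants $c\in(0,1]$ and $g_*\ge2$ with the following property. Put $\Omega^2=1+\omega^2$ and $\theta_g=(1+c\,\Omega^2/g^2)^{-1}$. Then, for $g\ge g_*$ and $s=\mathrm i\omega$,
$$\|H_g\|^2\le e^{2/g}\theta_g,\qquad g^2\|F_g\|^2\lesssim\theta_g,\qquad g^2\|I-H_g\|^2\lesssim\Omega^2\theta_g,$$
where $H_g$ is regarded as a map on $\operatorname{im}B^\top$.

*Proof.* The case $B=0$ is trivial. Restricting inputs to $\operatorname{im}B^\top$, we may assume that $B^\top PB>0$. Let complex vectors satisfy $\mathrm i\omega x=Ax+Bu+Ed$, and put $y=B^\top Px$.

Write $x=x_0+B(B^\top PB)^{-1}y$, so that $B^\top Px_0=0$. Multiply the state equation by $x_0^*P$ and take real parts. By (5), $2\operatorname{Re}x_0^*PAx_0=-|x_0|^2$, so $|x_0|\lesssim|y|+|d|$. Multiplying the state equation by $B^\top P$ then gives
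$$|\mathrm i\omega y-B^\top PBu|\lesssim|y|+|d|. \tag{7}$$
If $u=-gy$, then $y=F_gd$, and (7) yields $(g+|\omega|)|y|\lesssim|d|$ for large $g$. This is the second estimate.

Now let $d=0$ and $u=g(v-y)$, so that $y=H_gv$. By (5),
$$0=2\operatorname{Re}x^*P(Ax+Bu)=|y|^2-|x|^2+2\operatorname{Re}y^*u .$$
Therefore
$$|v|^2=|y+u/g|^2=(1-1/g)|y|^2+|x|^2/g+|u|^2/g^2 .$$
The state equation gives $c\,\Omega^2|y|^2\le|x|^2+|u|^2$ for some $c\in(0,1]$. Hence $|v|^2\ge(1-1/g)\theta_g^{-1}|y|^2$, which implies the first estimate. The third follows because $g(I-H_g)v=u$ and $|u|\lesssim\Omega|y|$ by (7). $\square$

We will also use the elementary relations
$$\int_{\mathbb R}\theta_g\,d\omega\lesssim g,\qquad c\,\Omega^2\theta_g/g^2=1-\theta_g. \tag{8}$$

## 5. Order-Optimal Distributed $\mathcal H_2$ Control for Multi-Agent Systems

### 5.1 Design of a Static Protocol

By Lemma 4, a link with gain $g$ amplifies incoming signals by at most $e^{1/g}$, while its own disturbance produces a control cost of order at most $g$. We therefore seek a tree with small total gain on which the sums of $1/g$ along paths grow slowly.

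Put $\ell=\lceil\kappa/2\rceil$, so that $2^\kappa\le4^\ell\le4\delta$. Fix any path in $\mathcal G$ with $Z=\lceil2^{\ell/4}\rceil$ nodes. This is possible since $2\le Z\le\delta+1$. We call its node set $\mathcal Z$ the *core*.

**Lemma 5.** Each node $i\notin\mathcal Z$ can be assigned a parent $\pi(i)\sim i$ and a level $l(i)\in\{0,\dots,\ell\}$ such that:

1. following parents from any node leads to $\mathcal Z$, and the levels do not decrease along the way;
2. $\sum_{i\notin\mathcal Z}4^{l(i)}\le N+288\,\Psi(\mathcal G)$;
3. on each such path, the numbers $N_l$ of nodes of level $l$ satisfy $\sum_{l=0}^hN_l4^{-l}\le216(h+1)$ for $0\le h\le\ell$.

*Proof.* Let $\mu_b$ attain $M_b$, and put $\nu_b=(M_b/2^b)^2\mu_b$. For $k\in I_b$, let $\phi_k(i)=\nu_b(\mathcal B(i,2^k))^{1/2}$. Then
$$\sum_b2^b\nu_b(\mathcal V)=\Psi(\mathcal G),\qquad\sum_{k\in I_b}\frac{2^k}{\phi_k(i)}\le2^b,\qquad\phi_k(i)\ge\frac{2^k}k. \tag{9}$$

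*Radii.* For $1\le l\le\ell$, call $i$ *$l$-heavy* if $\phi_k(i)\ge4^l$ for some $k\in[l,\kappa]$. In that case let $\rho_l(i)=2^k$ for the smallest such $k$. Otherwise let $\rho_l(i)=2^\kappa$. Also put $\rho_{\ell+1}(i)=2^\kappa$. If $i$ is $l$-heavy, then $\mathcal B(i,\rho_l(i))$ has mass at least $16^l$ for the measure
$$\bar\nu_l=\sum_{b:\,2^{b+1}>l}\nu_b .$$

For $l\le\ell$ we have $\rho_l(i)\le2^l+\sum_k2^k\,\mathbf 1[\phi_k(i)<4^l]$. By (9), $\phi_k(i)<4^h$ implies $k\le4h$. Thus, for $1\le h\le\ell+1$,
$$\sum_{l=1}^h4^{-l}\rho_l(i)\le\frac54+\frac43\sum_{k\le4h}\frac{2^k}{\phi_k(i)}\le\frac54+\frac{32h}3\le12h. \tag{10}$$

*Construction.* For $1\le l\le\ell$, scan the balls $\mathcal B(i,\rho_l(i))$ of the $l$-heavy nodes in order of increasing radius. Keep a ball if it is disjoint from all balls kept earlier. In each kept ball choose a node that minimizes $\rho_{l+1}$, and let $\mathcal X_l$ be the set of chosen nodes. Put $\mathcal X_0=\mathcal V$ and $\mathcal Z_{\ell+1}=\mathcal Z$.

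For $l=\ell,\dots,0$, take a shortest-path forest directed towards $\mathcal Z_{l+1}$. Let $\mathcal Z_l$ be the union of $\mathcal Z_{l+1}$ and the forest paths that start in $\mathcal X_l$. Give the new nodes level $l$ and their parents in the forest. Then item 1 holds. Moreover,
$$\operatorname{dist}(i,\mathcal Z_l)\le3\rho_l(i),\qquad1\le l\le\ell+1. \tag{11}$$
Indeed, the ball of an $l$-heavy node meets a kept ball of no larger radius, and in all other cases $\rho_l(i)\ge\delta$.

*Item 2.* For $l\ge1$, the number of nodes of level $l$ is at most
$$3\sum_{j\in\mathcal X_l}\rho_{l+1}(j)\le3\cdot16^{-l}\sum_{j\in\mathcal V}\bar\nu_l(j)\rho_{l+1}(j).$$
Multiply by $4^l$, sum over $l$, and apply (10) for each $\nu_b$ with $h=\min(2^{b+1},\ell+1)$. The result is at most $144\sum_b2^{b+1}\nu_b(\mathcal V)=288\Psi(\mathcal G)$. Level $0$ contributes at most $N$.

*Item 3.* The path from $i$ enters $\mathcal Z_l$ after $N_0+\dots+N_{l-1}$ steps, and then takes a shortest route to $\mathcal Z_{l+1}$. By (11),
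$$N_l\le N_0+\dots+N_{l-1}+3\rho_{l+1}(i).$$
With (10), the sum $\Xi=\sum_{l\le h}N_l4^{-l}$ therefore satisfies $\Xi\le\Xi/3+144(h+1)$. $\square$

Let $\gamma_0=\max(g_*,6000)$. For $i\notin\mathcal Z$, put
$$g(i)=\begin{cases}\gamma_04^{l(i)}&\text{if }\pi(i)\notin\mathcal Z\text{ and }l(\pi(i))=l(i),\\ \gamma_02^{l(i)}&\text{otherwise,}\end{cases}$$
and put $g_{\mathcal Z}=\gamma_02^\ell Z^2$. Our protocol is
$$u_i=\begin{cases}g(i)\,B^\top P(x_{\pi(i)}-x_i),&i\notin\mathcal Z,\\[2pt] g_{\mathcal Z}\,B^\top P\sum_j(x_j-x_i),&i\in\mathcal Z,\end{cases} \tag{12}$$
where the sum runs over the neighbors of $i$ along the core path. The core averages the disturbances of $Z$ agents. The reduced gain at the end of each level filters the noise arriving from higher levels.

**Theorem 6.** The static protocol (12) achieves state synchronization, and its cost satisfies $J\lesssim\Psi(\mathcal G)$.

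*Proof.* Let $\bar x$ and $\bar d$ be the averages of $x_i$ and $d_i$ over the core, so that $\dot{\bar x}=A\bar x+E\bar d$. Put $y_i=B^\top Px_i$, $\bar y=B^\top P\bar x$ and $\tilde y_i=y_i-\bar y$.

*The core.* The nonzero Laplacian eigenvalues $\lambda$ of the unweighted core path lie in $[4/Z^2,4]$. Diagonalizing this Laplacian, as in Jiao et al. (2018), gives disagreement modes with the Hurwitz matrices $A_{\lambda g_{\mathcal Z}}$. The remaining errors $x_i-\bar x$ form a cascade with the Hurwitz diagonal blocks $A_{g(i)}$. This proves state synchronization.

For $j\in\mathcal Z$ and orthonormal eigenvectors $\psi_\lambda$,
$$\tilde y_j=\sum_{\lambda\ne0}\psi_\lambda(j)F_{\lambda g_{\mathcal Z}}d_\lambda,\qquad d_\lambda=\sum_{k\in\mathcal Z}\psi_\lambda(k)d_k .$$
The input $u_j$ is the same sum with additional factors $-\lambda g_{\mathcal Z}$. Put $\hat g=\gamma_02^\ell$. By Lemma 4, the density of $\tilde y_j$ is $\lesssim\theta_{\hat g}/\hat g^2$, and
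$$\sum_{j\in\mathcal Z}\big(\|u_j\|_2^2+\|\tilde y_j\|_2^2\big)\lesssim Zg_{\mathcal Z}\lesssim4^\ell\lesssim N. \tag{13}$$

*The other nodes.* Fix $i\notin\mathcal Z$ of level $h$. We claim that
$$\|u_i\|_2^2+\|\tilde y_i\|_2^2\lesssim4^h. \tag{14}$$
Let $i=j_0,\dots,j_q$ be its path to the core. Put $g_t=g(j_t)$ for $t<q$, and $g_q=\hat g$. Abbreviate $H_{g_t},F_{g_t},\theta_{g_t}$ to $H_t,F_t,\theta_t$, and let $\alpha_t=\exp(2\sum_{r<t}1/g_r)$.

By Lemma 5, the reciprocal gains of the nodes of level at most $l$ on this path sum to at most $218(l+1)/\gamma_0$. Hence
$$\alpha_t\le2^{(l+1)/8}\quad\text{if }j_0,\dots,j_{t-1}\text{ have level at most }l. \tag{15}$$

For $t<q$ we have $y_{j_t}=H_ty_{j_{t+1}}+F_td_{j_t}$, while $\bar y=H_t\bar y+F_t\bar d$ by (6). Define
$$\eta=\sum_{t=1}^{q-1}H_1\cdots H_{t-1}F_td_{j_t}+H_1\cdots H_{q-1}\tilde y_{j_q}.$$
Since the $H_t$ commute,
$$\begin{aligned}u_i&=g_0(I-H_0)\eta-g_0F_0d_i+H_1\cdots H_{q-1}\,g_0F_0\bar d,\\ \tilde y_i&=H_0\eta+F_0d_i-\sum_{t=0}^{q-1}H_0\cdots H_{t-1}F_t\bar d .\end{aligned}$$

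The terms in $d_i$ have density $\lesssim\theta_0$. Since $\sum_{t<q}1/g_t\le\sqrt{\alpha_q}$, the terms in $\bar d$ have density $\lesssim\alpha_q^2\theta_0/Z$, which is $\lesssim\theta_0$ by (15). By (8), all these terms contribute $\lesssim g_0\lesssim4^h$.

The summands of $\eta$ depend on disjoint sets of disturbances, so their densities add. By Lemma 4 and (8), the terms in $\eta$ contribute at most a constant times
$$\sum_{t=1}^q\alpha_t(\beta_t-\beta_{t+1}),\qquad\beta_t=\int_{\mathbb R}\theta_0\cdots\theta_{t-1}\,d\omega. \tag{16}$$
The sequence $\beta_t$ is decreasing. Let $j_{t_0}$ be the last node of level $h$. Then $g_{t_0}=\gamma_02^h$, and $g_t=\gamma_04^h$ for $t<t_0$. We split (16) into three parts.

For $t\le\min(t_0,g_0)$ we have $\alpha_t\le e^2$. These indices contribute at most $e^2\beta_1\lesssim4^h$.

For $g_0<t\le t_0$,
$$\beta_t\le\int_{\mathbb R}(1+ct\omega^2/g_0^2)^{-1}d\omega\lesssim\sqrt{g_0}.$$
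By telescoping and (15), these indices contribute $\lesssim2^{h/8}2^h\le4^h$.

Finally, let $\mathcal T$ be the set of indices of one level $l>h$, where $\{q\}$ is counted as level $\ell+1$. By Lemma 5, $\varsigma^2:=\sum_{t\in\mathcal T}g_t^{-2}\lesssim(l+1)4^{-l}$. Telescoping gives
$$\sum_{t\in\mathcal T}(\beta_t-\beta_{t+1})\le\int_{\mathbb R}\theta_{t_0}\Big(1-\prod_{t\in\mathcal T}\theta_t\Big)d\omega\le g_{t_0}^2\int_{\mathbb R}\min\Big(\frac1{c\,\Omega^2},\varsigma^2\Big)d\omega\lesssim4^h\varsigma .$$
All higher levels together thus contribute $\lesssim4^h\sum_l2^{l/8}\sqrt{l+1}\,2^{-l}\lesssim4^h$. This proves (14).

*The cost.* The error $\tilde x_i=x_i-\bar x$ satisfies
$$\dot{\tilde x}_i=A_1\tilde x_i+B(\tilde y_i+u_i)+E(d_i-\bar d),$$
with $A_1$ Hurwitz. So $\|\tilde x_i\|_2^2\lesssim1+\|\tilde y_i\|_2^2+\|u_i\|_2^2$. By (13), (14), Lemma 5 and (2),
$$J\lesssim\sum_i\big(\|x_i-\bar x\|_2^2+\|u_i\|_2^2\big)\lesssim N+\Psi(\mathcal G)\lesssim\Psi(\mathcal G). \tag{17}$$
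$\square$

### 5.2 A Lower Bound for All Dynamic Protocols

In this subsection Assumption 3 is in force, and we fix an arbitrary admissible protocol. We first show that the cost spent near a node limits how fast that node can relay a disturbance. We then show that the resulting delays add up over distance scales, and that instability bounds their sum.

Write $B=E\Gamma$ and consider disturbances $d_i=\Gamma\tilde d_i$. With $w_i=u_i+\tilde d_i$ we have $x_i=(sI-A)^{-1}Bw_i$, so the protocol reads $u=Lw$. The matrix $L$ is strictly proper, its $m\times m$ blocks $L_{ij}$ vanish if $\operatorname{dist}(i,j)>1$, and $\sum_jL_{ij}=0$. Hence $w=S\tilde d$ and $u=T\tilde d$, where
$$S=(I-L)^{-1}=I+T,\qquad T=LS=SL,\qquad T(\mathbf 1_N\otimes I_m)=0. \tag{18}$$
One subscript, a node or a set of nodes, selects block rows. A second subscript selects block columns.

The differences $T_i-T_j$ are stable. The numbers $e_{ij}=\|T_i-T_j\|_2^2$ satisfy $\sum_{\mathcal E}e_{ij}\lesssim J$, because the cost is in standard form.

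Let $\zeta\ne0$ satisfy $\zeta^*A=s_0\zeta^*$. By stabilizability, we may scale $\zeta$ so that $\xi=B^\top\zeta$ is a unit vector. Since $\zeta^*(x_i-x_j)=(s-s_0)^{-1}\xi^*(S_i-S_j)\tilde d$ is stable,
$$\xi^*(S_i-S_j)(s_0)=0\qquad\text{for all }i,j. \tag{19}$$
For $i\ne j$ this gives $\|(T_i-T_j)(s_0)\|\ge\sqrt2$, so $e_{ij}\ge4\sigma_0$ by (F1). In particular $N\lesssim J$.

For a constant $\gamma_1\ge\max(1,\sigma_0)$, define the *local cost*
$$p_j=\gamma_1\Big(1+\sum_{\{k,k'\}\in\mathcal E,\ k,k'\in\mathcal B(j,4)}e_{kk'}\Big).$$
Since the degrees are bounded,
$$N\le p(\mathcal V)\lesssim J. \tag{20}$$

**Lemma 7.** Let $\delta\ge5$ and $\epsilon=1/(20\Delta^3)$. The constant $\gamma_1$ can be chosen so that, for every $j$ and $\operatorname{Re}s\ge p_j$, the matrices $L_j$ and $T_k$, $k\in\mathcal B(j,1)$, have no pole at $s$ and have norm at most $\epsilon$.

*Proof.* It suffices to prove the bounds away from the finitely many poles, since a bounded rational function has no pole. Put $\epsilon_1=\sqrt{2/\gamma_1}$. By (F1), $\|T_k(s)-T_j(s)\|\le\epsilon_1$ for $k\in\mathcal B(j,4)$.

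Choose $j'$ at distance $3$ from $j$, and put $X=L_j-L_{j'}$. The two rows have disjoint supports, so $\|L_j\|\le\|X\|$. The blocks $X_k$ of $X$ sum to zero. Hence (18) gives
$$T_j-T_{j'}=X+\sum_kX_k(T_k-T_j).$$
Thus $\|X\|\le\epsilon_1+2(\Delta+1)\epsilon_1\|X\|$, and $\|X\|\le2\epsilon_1$ for large $\gamma_1$. Similarly, $T_j=L_j+\sum_kL_{jk}(T_k-T_j)$ has norm at most $3\epsilon_1$. So $\|T_k\|\le4\epsilon_1$, and it suffices to take $4\epsilon_1\le\epsilon$. $\square$

We fix this $\gamma_1$. For a node $i$, let $\mathcal S_r=\{j:\operatorname{dist}(i,j)=r\}$. This sphere is nonempty for $r\le\delta/2$. For $32\le2^k\le\delta/2$, let $v_k(i)$ be the $2^{k-5}$-th largest of the numbers $p_j$, $j\in\mathcal B(i,2^k)$, counted with multiplicity. Call $\mathcal S_r$ *$k$-quiet* if
$$\|T_{\mathcal S_r}(s)\|\le1/4\qquad\text{whenever }\operatorname{Re}s\ge v_k(i).$$

**Lemma 8.** At most $2^{k-4}$ of the spheres $\mathcal S_r$, $1\le r\le2^{k-1}$, are not $k$-quiet.

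*Proof.* Call $j$ *slow* if $p_j\le v_k(i)$, and *fast* otherwise. Let $\operatorname{Re}s\ge v_k(i)$. We define three matrices by keeping some block rows and setting the others to zero:

- $\Lambda$ keeps the slow rows of $L$;
- $T'$ keeps the rows of $T$ within distance $1$ of a slow node;
- $T''$ keeps the fast rows of $T'$.

By Lemma 7, each block row of these matrices has norm at most $\epsilon$. By sparsity, $\|\Lambda\|\le\epsilon\sqrt{\Delta+1}\le\epsilon_2:=1/(20\Delta^2)$.

By (18), $T'=\Lambda(I+T')+T''$, so $T'=\sum_{t\ge0}\Lambda^t(\Lambda+T'')$. The blocks of $\Lambda^t$ vanish between nodes at distance greater than $t$. Therefore
$$\|T'_{\mathcal S_r}\|\le2\epsilon_2+2\epsilon\sum_{j\text{ fast}}\epsilon_2^{\,|\operatorname{dist}(i,j)-r|}.$$
The nodes outside $\mathcal B(i,2^k)$ contribute at most $\sum_{t>2^k}\Delta^t\epsilon_2^{t/2}\le1$ to the last sum.

The ball contains fewer than $2^{k-5}$ fast nodes. Their contribution, summed over all $r$, is at most $2^{k-4}$. It is therefore less than $1$ for all but at most $2^{k-4}$ radii. For each remaining radius, $\mathcal S_r$ contains no fast node, and $\|T_{\mathcal S_r}\|=\|T'_{\mathcal S_r}\|\le2\epsilon_2+4\epsilon<1/4$. $\square$

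The next lemma is the central step. The ratio $2^k/v_k(i)$ plays the role of the delay at distance scale $2^k$.

**Lemma 9.** There is a constant $R_0\ge128$ with the following property. Let $R\ge R_0$, let $i\in\mathcal V$, and let $\mathcal K$ be a set of integers $k$ that satisfy
$$R/4\le2^k\le\min(R^2,\delta/2),\qquad p(\mathcal B(i,2^k))\le R^5 .$$
Then
$$\tau:=\sum_{k\in\mathcal K}\frac{2^k}{v_k(i)}\le\frac{2560}{\sigma_0}\log_2R .$$

*Proof.* We may assume that $\mathcal K\ne\emptyset$. Write $v_k=v_k(i)$, $\sigma=\min_{k\in\mathcal K}v_k$, $\bar r=2^{\max\mathcal K}$ and $\mathcal U=\mathcal B(i,\bar r)$.

*Step 1: polynomial bounds.* We have $|\mathcal U|\le R^5$. Any two nodes of $\mathcal U$ are joined by a simple path in $\mathcal U$ with at most $2R^2$ edges, and the $e_{kk'}$ along this path sum to at most $p(\mathcal U)$. By the Cauchy–Schwarz inequality,
$$\|T_j-T_{j'}\|_2\le R^4,\qquad j,j'\in\mathcal U. \tag{21}$$
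The number $\sigma\ge1$ is the local cost of a node in $\mathcal U$. Lemma 7 at that node, (F1) and (21) give
$$T_{\mathcal U}\in\mathcal R_\sigma,\qquad\|T_{\mathcal U}\|_{\infty,\sigma}\le R^{13/2}. \tag{22}$$

*Step 2: choice of a cut.* For each $k\in\mathcal K$, consider the two *segments* of radii $(2^{k-2},3\cdot2^{k-3}]$ and $(3\cdot2^{k-3},2^{k-1}]$. Give each the weight $2^k/v_k$. By Lemma 8, each contains at least $2^{k-4}$ spheres that are $k$-quiet.

The segments are disjoint, their total weight is $2\tau$, and each weight is at most $\tau$. Hence there is a right endpoint $r_*$ such that the segments on each side of it have total weight at least $\tau/2$. Let
$$\mathbf h=\mathbf 1_{\mathcal B(i,r_*)}\otimes I_m,$$
where $\mathbf 1_{\mathcal B(i,r_*)}$ is the indicator vector of the ball. Then $\|\mathbf h\|\le R^{5/2}$. Fix $j\in\mathcal S_{\bar r}$. We will prove that
$$\|T_i\mathbf h\|,\ \|T_j\mathbf h\|\le R^{19/2}\,2^{-\sigma\tau/64}\qquad\text{on }\operatorname{Re}s=2\sigma. \tag{23}$$

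*Step 3: factorization along spheres.* We treat both estimates at once.

- For $T_j$, let $\Sigma_1,\dots,\Sigma_q$ be $\mathcal S_{r_*+1},\dots,\mathcal S_{\bar r}$, and put $V_0=\mathbf h/\|\mathbf h\|$.
- For $T_i$, let $\Sigma_1,\dots,\Sigma_q$ be $\mathcal S_{r_*},\dots,\mathcal S_0$, and put $V_0=(\mathbf h-\mathbf 1_N\otimes I_m)/\|\mathbf h\|$.

In both cases $V_0$ vanishes on the side of the cut that contains these spheres, and $TV_0=T\mathbf h/\|\mathbf h\|$ by (18). Obtain $V_t$ from $V_{t-1}$ by appending the columns of the identity matrix that belong to $\Sigma_t$. Define
$$G_t=S_{\Sigma_t}V_t=[G_t'\ \ G_t''],$$
where
$$G_t'=\big[\,T_{\Sigma_t}\mathbf h/\|\mathbf h\|\ \ \ T_{\Sigma_t\Sigma_1}\ \cdots\ T_{\Sigma_t\Sigma_{t-1}}\big],\qquad G_t''=I+T_{\Sigma_t\Sigma_t}.$$
By (22), $\|G_t\|_{\infty,\sigma}\le R^7$. Since $G_t''(\infty)=I$, we can apply (F3) to $(G_t'')^{-1}G_t'$. This yields $\Theta_t=[\Theta_t'\ \ \Theta_t'']$ and a square matrix $O_t$ with
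$$G_t=O_t\Theta_t,\qquad\|O_t\|_{\infty,\sigma}\le R^7 .$$

For $t<q$, let $\mathcal F$ consist of all nodes strictly beyond $\Sigma_t$, as seen from the cut. The rows of $V_t$ in $\mathcal F$ vanish, and all neighbors of $\mathcal F$ lie in $\mathcal F\cup\Sigma_t$. The rows $\mathcal F$ of $(I-L)SV_t=V_t$ thus read
$$(I-L_{\mathcal F\mathcal F})S_{\mathcal F}V_t=L_{\mathcal F\Sigma_t}G_t .$$
As $L$ is strictly proper, $I-L_{\mathcal F\mathcal F}$ is invertible as a rational matrix. Hence $G'_{t+1}=S_{\Sigma_{t+1}}V_t$ is a rational left multiple of $G_t$. So $\Theta'_{t+1}$ is a rational left multiple of $\Theta_t$, and (F3) gives
$$\Theta_{t+1}'=Y_t\Theta_t,\qquad Y_t\in\mathcal R_\sigma,\qquad\|Y_t\|_{\infty,\sigma}\le1. \tag{24}$$
By iteration, the first block column of $G_q$ equals that of $O_qY_{q-1}\cdots Y_1\Theta_1$. Thus, for $\operatorname{Re}s\ge\sigma$,
$$\|T_{\Sigma_q}\mathbf h\|\le R^{19/2}\,\|Y_{q-1}\cdots Y_1\|. \tag{25}$$

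*Step 4: attenuation in each segment.* Consider a segment of scale $k$ on the chosen side of the cut, and let $\operatorname{Re}s\ge v_k$. If $\Sigma_t$ is $k$-quiet, then $\|G_t'\|\le\sqrt2/4$ and $\|(G_t'')^{-1}\|\le4/3$. Hence
$$\|(\Theta_t'')^{-1}\Theta_t'\|\le\tfrac12,\qquad\|(\Theta_t'')^{-1}\|=\|(G_t'')^{-1}O_t\|\le\tfrac43R^7. \tag{26}$$
For every $t\ge2$ and every matrix $X$, (24) gives
$$\|XY_{t-1}\Theta_{t-1}\|=\|X\Theta_t'\|\le\|X\Theta_t\| .$$
By (26), this inequality gains a factor $1/2$ when $\Sigma_t$ is $k$-quiet.

Let $t_1<t_2$ be the first and last $k$-quiet indices in the segment, and put $Y=Y_{t_2-1}\cdots Y_{t_1}$. Iterating the last inequality gives $\|Y\Theta_{t_1}\|\le2\cdot2^{-2^{k-4}}$. Using (26) at $t_1$, we obtain
$$\|Y\|\le3R^7\,2^{-2^{k-4}}\le2^{-2^{k-5}},$$
provided $R_0$ is large, because $2^k\ge R/4$.

Also $\|Y\|\le1$ on $\operatorname{Re}s=\sigma$. Applying (F2) to the strip $\sigma\le\operatorname{Re}s\le\sigma+v_k$ gives
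$$\log_2\|Y(s)\|\le-\frac\sigma{32}\cdot\frac{2^k}{v_k}\qquad\text{on }\operatorname{Re}s=2\sigma .$$
Different segments use disjoint factors in (25), and their weights sum to at least $\tau/2$. This proves (23).

*Step 5: the unstable eigenvalue.* The scalar function $\varphi=\xi^*(T_i-T_j)\mathbf h\,\xi$ is stable. Since $i\in\mathcal B(i,r_*)$ and $j\notin\mathcal B(i,r_*)$, (19) gives $\varphi(s_0)=-1$.

For large $R_0$, (F1) and (21) give $|\varphi|\le R^{10}$ on $\operatorname{Re}s=\sigma_0/2$. By (23), $|\varphi|\le R^{10}2^{-\sigma\tau/64}$ on $\operatorname{Re}s=2\sigma$. The point $s_0$ lies between these lines, since $\sigma\ge\gamma_1\ge\sigma_0$. By (F2),
$$0=\log_2|\varphi(s_0)|\le10\log_2R-\frac{\sigma_0}{4\sigma}\cdot\frac{\sigma\tau}{64}.$$
This is the assertion. $\square$

It remains to turn these local constraints into a bound on the total cost.

**Theorem 10.** Under Assumption 3, every admissible protocol satisfies $\Psi(\mathcal G)\lesssim J$.

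*Proof.* Enlarge $R_0$ so that $\sqrt R\ge(10240/\sigma_0)\log_2R$ for all $R\ge R_0$. For a block $b$ put $R=R_b=2^{2^b}$, so that $R\le2^k\le R^2/2$ for $k\in I_b$.

If $R_b<R_0$, the uniform measure gives $M_b^2\le R_0^4N$. These blocks contribute $\lesssim N$ to $\Psi(\mathcal G)$. For the other blocks we claim that
$$2^{-b}M_b^2\lesssim Q_b:=\sum_{j:\ p_j\ge\sqrt R}\min(p_j,R^2)+\frac{p(\mathcal V)}R. \tag{27}$$

This claim implies the theorem. Indeed, for fixed $j$, the numbers $R_b^2\le p_j$ sum to at most $2p_j$, and at most two blocks satisfy $\sqrt{R_b}\le p_j<R_b^2$. Hence $\sum_bQ_b\le5p(\mathcal V)$, and (20) applies.

To prove (27), take any probability vector $\mu$. Put $\lambda^2=Q_b/2^b$, $\nu=\lambda^2\mu$ and $\phi_k(i)=\nu(\mathcal B(i,2^k))^{1/2}$. Below, $i$ ranges over the support of $\mu$, and $v$ ranges over the numbers $2^t\le R^2$ with $t\in\mathbb Z$.

Let $r_v(i)$ be the largest $2^k$ with $k\in I_b$ and $\phi_k(i)\le v$, or $0$ if there is none. Rounding $\phi_k(i)$ up to a power of two gives
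$$\sum_{k\in I_b}\frac{2^k}{\phi_k(i)}\le1+4\sum_v\frac{r_v(i)}v, \tag{28}$$
where the term $1$ accounts for the indices with $\phi_k(i)>R^2$. Moreover, for all $j$ and $v$,
$$\nu\big(\{i:\ r_v(i)>0,\ j\in\mathcal B(i,r_v(i)/4)\}\big)\le v^2. \tag{29}$$
Indeed, if $i'$ maximizes $r_v$ on this set, then the set lies in $\mathcal B(i',r_v(i'))$.

Define
$$\chi_v(j)=128\cdot\mathbf 1\big[p_j\ge\max(v,\sqrt R)\big]+R^{-3}p_j .$$
Consider a pair $(i,v)$ with $r_v(i)=2^k$, and put $\mathcal U=\mathcal B(i,2^{k-2})$. Note that $R/4\le2^{k-2}\le\delta/2$. There are three cases.

(a) $p(\mathcal U)>R^5$. Then $r_v(i)\le R^2\le\chi_v(\mathcal U)$.

(b) $p(\mathcal U)\le R^5$ and $v\le v_{k-2}(i)$. Lemma 9 with $\mathcal K=\{k-2\}$ gives $v_{k-2}(i)\ge\sqrt R$. So $\mathcal U$ contains at least $2^{k-7}$ nodes with $p_j\ge\max(v,\sqrt R)$. Again $r_v(i)\le\chi_v(\mathcal U)$.

(c) $p(\mathcal U)\le R^5$ and $v>v_{k-2}(i)$. For fixed $i$ and $k$, the terms $r_v(i)/v$ of this type sum to at most $2^{k+1}/v_{k-2}(i)$. By Lemma 9, their sum over $k$ is $\lesssim\log_2R=2^b$.

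By (29), the pairs of types (a) and (b) satisfy
$$\sum_{(i,v)}\nu(i)\frac{r_v(i)}v\le\sum_j\sum_vv\,\chi_v(j)\le256\,Q_b .$$
Multiplying (28) by $\nu(i)$ and summing over $i$, we obtain
$$\lambda\sum_i\mu(i)f_b(\mu,i)\lesssim\lambda^22^b+Q_b=2Q_b .$$
Thus $\sum_i\mu(i)f_b(\mu,i)\lesssim\sqrt{2^bQ_b}$ for every $\mu$.

We finish with Fernique's argument. Let $\mu'$ range over the strictly positive probability vectors. The function $\sum_i\mu(i)f_b(\mu',i)$ is continuous, convex in $\mu'$ and linear in $\mu$, and $\mu$ ranges over a compact convex set. The minimax theorem (Sion, 1958) gives
$$M_b\le\inf_{\mu'}\max_\mu\sum_i\mu(i)f_b(\mu',i)=\max_\mu\inf_{\mu'}\sum_i\mu(i)f_b(\mu',i).$$
For $\mu'=(\mu+\mathbf 1_N/N)/2$ we have $f_b(\mu',i)\le\sqrt2f_b(\mu,i)$. Hence $M_b\lesssim\sqrt{2^bQ_b}$, which is (27). $\square$

### 5.3 The Optimal Cost

We can now solve Problem 2.

**Theorem 11.** Consider the agents (3), with $(A,B)$ stabilizable, $D^\top C=0$ and $D^\top D=I_m$, and let Assumption 3 hold. There are $c_1,c_2>0$, depending only on the agent model and on $\Delta,\underline a,\overline a$, such that
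$$c_1\Psi(\mathcal G)\le J^*(\mathcal G)\le c_2\Psi(\mathcal G)$$
for every connected graph with $N\ge2$, degrees at most $\Delta$ and weights in $[\underline a,\overline a]$. The static protocol (12) achieves state synchronization with cost at most $(c_2/c_1)J^*(\mathcal G)$.

*Proof.* Combine Theorems 6 and 10. $\square$

In particular, consider a family of graphs with common degree and weight bounds. It admits a bounded cost per agent for every stabilizable agent model if and only if $\Psi(\mathcal G)/N$ is bounded. We next evaluate this ratio.

**Corollary 12.** Let the assumptions of Theorem 11 hold, and let $\mathsf d\ge1$ and $c_-,c_+>0$. Suppose that $c_-r^{\mathsf d}\le|\mathcal B(i,r)|\le c_+r^{\mathsf d}$ for all $i$ and $1\le r\le\delta$. Then, with constants that also depend on $\mathsf d,c_-,c_+$,
$$\frac{J^*(\mathcal G)}N\asymp\begin{cases}N^{2/\mathsf d-1}/\log N,&1\le\mathsf d<2,\\ \log N,&\mathsf d=2,\\ 1,&\mathsf d>2.\end{cases}$$
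For $\mathsf d>2$, the upper bound on $|\mathcal B(i,r)|$ is not needed.

*Proof.* The uniform measure gives $M_b\lesssim\sqrt N\sum_{k\in I_b}2^{k(1-\mathsf d/2)}$. For $\mathsf d>2$, this and (2) give $\Psi(\mathcal G)\asymp N$.

Conversely, for any $\mu$, the average of $\mu(\mathcal B(i,r))$ over $i$ is at most $c_+r^{\mathsf d}/N$. Averaging $f_b(\mu,i)$ over $i$ and applying Jensen's inequality gives the matching lower bound on $M_b$. Hence
$$\Psi(\mathcal G)/N\asymp\sum_b2^{-b}\Big(\sum_{k\in I_b}2^{k(1-\mathsf d/2)}\Big)^2 .$$
This is of order $2^{\kappa(2-\mathsf d)}/\kappa$ for $\mathsf d<2$, and of order $\kappa$ for $\mathsf d=2$. Since $N\asymp2^{\kappa\mathsf d}$, Theorem 11 gives the result. $\square$

**Remark 13.** A common gain can be far from optimal. Take unit weights, $\dot x_i=x_i+u_i+d_i$ and $z_i=(x_i,u_i)^\top$. Let $\mathcal L$ be the Laplacian, with nonzero eigenvalues $\lambda_2\le\dots\le\lambda_N$. The protocol $u=-g\mathcal Lx$ synchronizes only if $g\lambda_2>1$, and then
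$$J=\sum_{i=2}^N\frac{\lambda_i(1+g^2\lambda_i^2)}{2(g\lambda_i-1)}\ge\frac g2\operatorname{tr}\mathcal L^2\ge\frac N{\lambda_2}.$$
The standard estimates of $\lambda_2$ and Corollary 12 give the following orders for the cost per agent.

| Graph | Common gain, at least | Optimum, attained by (12) |
|---|---|---|
| Path | $N^2$ | $N/\log N$ |
| Square grid | $N$ | $\log N$ |
| Cubic grid | $N^{2/3}$ | $1$ |
| Complete binary tree | $N$ | $1$ |

**Remark 14.** Theorem 11 also holds for the global cost $\sum_i(\|x_i-x_{\rm av}\|_2^2+\|u_i\|_2^2)$, where $x_{\rm av}$ is the network average. This cost dominates $J$ up to a constant, and for the protocol (12) it is bounded by (17).

## 6. Conclusion

We have determined the optimal distributed $\mathcal H_2$ cost, up to constant factors, for stabilizable and exponentially unstable agents whose input directions are all disturbed. The result holds on every connected graph with bounded degrees and with weights bounded above and below. It covers all linear time-invariant protocols based on relative states. Within this class, controller dynamics improve the cost by at most a constant factor, whereas non-identical gains can improve it by a power of $N$.

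The design requires one Riccati equation for the agent and $O(1+\log\kappa)$ convex programs for the graph, which must be known at the design stage. We have not tried to optimize the constants. Our lower bound does not cover agents without exponentially unstable modes, time-varying or nonlinear protocols, or protocols with additional communication.
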